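\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\As}{\mathsf{A}}

\title{\bf Minimax Rates for Dimension-Reducing\\ Density-Density Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
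We determine the minimax rate of nonparametric multivariate density-density regression when the regression map lowers dimension. Each of $N$ donors supplies $m$ draws from a distribution $F_i$ on $[0,1]^d$, and $m$ independent draws from its push-forward under an unknown $\alpha$-H\"older map, $\alpha>1$. The responses are spread over at least $r<d$ dimensions. The $F_i$ are i.i.d., with densities bounded above and below and with sub-Gaussian fluctuations whose covariance is of Sobolev type, of order $t\ge\alpha+3d$. Let $k=d-r$. When the worst-case map is taken conditionally on the $F_i$, the map can be estimated with $L^2$ error of order
\[
N^{-\alpha/k}+(Nm)^{-\alpha/(2\alpha-2+2t+k)}+(Nm^2)^{-\alpha/(2\alpha-2+4t+k)},
\]
and this rate is optimal for an explicit family of predictor laws. The sliced Wasserstein generalized posterior attains the first term without knowledge of $r$, under a prior mass condition, once $m$ and the learning rate exceed a power of $N$. Reducing each response distribution to its mean, or to any fixed number of continuous summaries, forces an error of order at least $N^{-\alpha/d}$. In this model, therefore, using whole response distributions removes exactly $r$ dimensions from the number of donors required.
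\end{abstract}

\section{Introduction}
\label{sec:intro}

We establish matching upper and lower bounds for learning a smooth map between spaces of different dimensions from pairs of distributions. The map is not assumed to be linear, invertible, or an optimal transport map. The bounds are sharp up to constants in both the number of pairs and the number of draws from each distribution.

The problem comes from \citet{nguyen2025}, who introduced multivariate density-density regression (DDR) for population-scale single-cell data. A donor provides a distribution $F_i$ of ligand expression over one cell type and a distribution $G_i$ of receptor expression over another. The two are measured on different cells, and they usually have different dimensions. DDR fits $G_i$ by a push-forward $f\sharp F_i$ and updates a prior on $f$ through a sliced Wasserstein loss. \citet{nguyen2025} prove consistency for parametric $f$, with identifiability as an assumption, and propose the nonparametric model as future work. Their case for DDR is that it retains information which pseudo-bulk averaging discards. This raises two questions. How many donors and cells does it take to learn a nonparametric $f$? And how much is gained over the averages?

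Existing theory addresses other settings. \citet{nguyen2026} allow several predictors and finitely many cells, and show that a parametric posterior concentrates on the set of risk minimizers. Nonparametric rates are known when the regression is an optimal transport map between spaces of equal dimension \citep{ghodrati2022,ghodrati2023a,ghodrati2023b}. Such a map is already determined by a single pair of densities, the case studied by \citet{hutter2021}. For invertible maps that need not be optimal, \citet{shrestha2024} obtain identifiability from several pairs, and \citet{botvinick2026} show that $2d+2$ generic densities determine a diffeomorphism of $d$-dimensional manifolds. The latter argument cancels a Jacobian in a ratio of densities. It does not apply to a dimension-reducing map, for which a response density is an integral over an unknown fiber $f^{-1}(y)$. Finally, one can treat the donor as an instrument and work with conditional means. \citet{schur2026} do this for linear models with unpaired data and many small groups, and \citet{vanderlaan2025} study nonparametric models with many weak instruments. We are not aware of an earlier minimax rate for DDR with a general dimension-reducing map.

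We consider $\alpha$-H\"older maps on $[0,1]^d$, with $\alpha>1$, whose responses are spread over at least $r<d$ dimensions. We assume that $G_i=f\sharp F_i$ exactly, and that the donors are sufficiently smooth random densities that vary at every scale. The worst case over $f$ is taken conditionally on the donors. Our main result, Theorem~\ref{thm:minimax}, gives a rate with three regimes, and shows that it is optimal for donors generated by random spline series. With many cells the rate is $N^{-\alpha/(d-r)}$. The dimension that matters is thus that of the \emph{fibers} of $f$. With fewer cells the rate is set by $Nm$, and with very few by $Nm^2$.

Three further results answer the questions above in the same model. Theorem~\ref{thm:stability} replaces the identifiability assumption by a stability inequality for the sliced Wasserstein loss. For spline donors it also constructs two maps, at distance of order $N^{-\alpha/(d-r)}$, that produce \emph{exactly} the same $N$ response distributions. Theorem~\ref{thm:posterior} shows that the generalized posterior contracts at this rate under a prior mass condition, provided the number of cells and the learning rate are polynomially large. Proposition~\ref{prop:bulk} shows that no fixed list of continuous summaries of the response distributions can beat $N^{-\alpha/d}$.

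Section~\ref{sec:background} collects background. Section~\ref{sec:main} states the model and the theorems and describes an optimal estimator. Section~\ref{sec:bulk} makes the comparison with pseudo-bulk data, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the Supplementary Materials.

For notation, $\XX=[0,1]^d$, $\Leb$ is Lebesgue measure on $\XX$, and $\|\cdot\|_2$ is the norm of $L^2(\XX)$. We write $B(y,\rho)$ for an open Euclidean ball, $e_1$ for the first coordinate vector, $F(h)=\int h\dd F$, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The symbols $\lesssim$ and $\asymp$, and the letters $c,C$, refer to positive constants that depend only on the fixed parameters of the model. They never depend on $N$, $m$ or $f$.

\section{Background on Sliced Wasserstein Distance and Sobolev Norms}
\label{sec:background}

For distributions $G,G'$ on $\RR^q$, the sliced Wasserstein distance \citep{rabin2012} is given by
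\[
SW_2^2(G,G')=\EE_\theta\, W_2^2(\theta\sharp G,\theta\sharp G').
\]
Here $\theta$ is uniform on the unit sphere, and $\theta\sharp G$ is the law of $\theta^\top Y$ for $Y\sim G$. It is a metric and is bounded by $W_2$. For a fixed $\phi\in C_c^\infty(\RR^q)$, all $y_0$ and all $\rho>0$,
\begin{equation}
\label{eq:swtest}
\Big|\int\phi\big((y-y_0)/\rho\big)\dd(G-G')(y)\Big|\le C_\phi\,\rho^{-1}SW_2(G,G').
\end{equation}
Indeed, the characteristic functions of $G$ and $G'$ differ by at most $\lambda W_2(\theta\sharp G,\theta\sharp G')$ at the point $\lambda\theta$, $\lambda>0$. The Fourier transform of $\phi$ has a rapidly decreasing radial majorant, so Fourier inversion in polar coordinates gives \eqref{eq:swtest}.

For $h\in L^2(\XX)$, let $\|h\|_{-t}$ be the norm dual to the Sobolev norm of $H^t(\XX)$. Equivalently, it is the $H^{-t}(\RR^d)$ norm of $h$ extended by zero. We fix a sufficiently regular orthonormal wavelet basis $(\varphi_\lambda)$ of $L^2(\XX)$ \citep{cohen1993}. Each $\varphi_\lambda$ has a dyadic frequency $\nu_\lambda$ and a support of diameter $O(1/\nu_\lambda)$. The supports at a given frequency have bounded overlap. Let $P_L$ be the projection on frequencies $\nu_\lambda\le L$. Then
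\begin{equation}
\label{eq:wavelet}
\|h\|_{-t}^2\asymp\sum_\lambda\nu_\lambda^{-2t}\langle h,\varphi_\lambda\rangle^2,\qquad
\|h-P_Lh\|_2\lesssim L^{-1}\|h\|_{H^1},\qquad
\|P_Lh\|_\infty\lesssim L^{d/2}\|h\|_2 .
\end{equation}
From now on we take the wavelet sum as the definition of $\|h\|_{-t}^2$. This changes only constants.

\section{Nonparametric Multivariate Density-Density Regression}
\label{sec:main}

\subsection{Model and Assumptions}

Fix integers $d\ge2$, $q\ge1$ and $1\le r\le\min(q,d-1)$, and put $k=d-r$. Let $F_1,\ldots,F_N$ be i.i.d.\ random distributions on $\XX$ with law $P$, and let $G_i=f\sharp F_i$ for a map $f:\XX\to\RR^q$. Given the $F_i$, the data $\SSS$ consist of independent draws
\[
X_{i1},\ldots,X_{im}\sim F_i,\qquad Y_{i1},\ldots,Y_{im}\sim G_i,\qquad i=1,\ldots,N.
\]
Their empirical distributions are $\Fh_i$ and $\Gh_i$. We allow $2\le m\le\infty$, where $m=\infty$ means that $F_i$ and $G_i$ are observed.

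\begin{assumption}[Smoothness]
\label{as:smooth}
For some $\alpha>1$, $f$ belongs to the H\"older ball $\HH=\{g:\|g\|_{C^\alpha}\le R\}$. For integer $\alpha$, the derivatives of order $\alpha-1$ are required to be Lipschitz.
\end{assumption}

\begin{assumption}[Response dimension]
\label{as:dim}
$\Leb\{f^{-1}(B(y,\rho))\}\le R\rho^r$ for all $y\in\RR^q$ and $\rho>0$.
\end{assumption}

\begin{assumption}[Donor heterogeneity]
\label{as:design}
Almost surely, $F_1$ has a density with values in $[1/A,A]$. For some $t\ge\alpha+3d$ and all $h\in L^2(\XX)$,
\[
\EE\,F_1(h)^2\ge A^{-2}\|h\|_{-t}^2,\qquad \|F_1(h)\|_{\psi_2}\le A\|h\|_{-t}.
\]
\end{assumption}

We write $\FF$ for the set of maps that satisfy Assumptions~\ref{as:smooth} and~\ref{as:dim}. Every $C^\alpha$ map whose derivative has rank at least $r$ throughout $\XX$ belongs to $\FF$ for large $R$. This covers maps of full rank with $r=q<d$, and maps of rank $r<d$ into any dimension $q$. Lower bounds always assume $R\ge R_0$, for a constant $R_0=R_0(d,q,\alpha)$.

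Assumption~\ref{as:design} says that donors differ at frequency $\nu$ by coefficients of size $\nu^{-t}$, as under a Mat\'ern covariance. The coefficients need not be independent. Here is a concrete family. Put $s=t-d/2$, fix an integer $n\ge t+3$, and let $\Bs$ be the tensor-product cardinal B-spline of degree $n-1$, supported on $[0,n]^d$. Let the $\zeta_{jl}$ be i.i.d., symmetric, nonconstant and bounded by one. We call the law of the density
\begin{equation}
\label{eq:spline}
p=1+\frac18\Big(\xi-\int_\XX\xi\Big),\qquad \xi(x)=\sum_{j\ge0}\sum_{l\in\ZZ^d}2^{-js}\zeta_{jl}\,\Bs(2^jx-l),
\end{equation}
a \emph{spline law}. Spline laws satisfy Assumption~\ref{as:design} for some $A$ (Lemma~\ref{lem:spline}).

\subsection{Minimax Rate}

We evaluate an estimator $\fh$ by its worst-case risk given the predictor distributions, averaged over those distributions:
\begin{equation}
\label{eq:risk}
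\mathcal{R}(\fh)=\EE\,\sup_{f\in\FF}\EE_f\big[\|\fh-f\|_2^2\;\big|\;F_1,\ldots,F_N\big].
\end{equation}
Outer expectation is used where needed. This quantity dominates $\sup_f\EE_f\|\fh-f\|_2^2$. It also controls prediction, since $W_2^2(\fh\sharp F,f\sharp F)\le A\|\fh-f\|_2^2$ for a new donor $F$. Define
\begin{equation}
\label{eq:rate}
\varepsilon_{N,m}=N^{-\frac{\alpha}{k}}+(Nm)^{-\frac{\alpha}{2\alpha-2+2t+k}}+(Nm^2)^{-\frac{\alpha}{2\alpha-2+4t+k}}.
\end{equation}

\begin{theorem}[Minimax rate]
\label{thm:minimax}
Let $N\ge1$ and $2\le m\le\infty$.
\begin{enumerate}
\item[(a)] There is an estimator, depending on $P$ only through $t$ and $A$, such that $\mathcal{R}(\fh)\lesssim\varepsilon_{N,m}^2$ for every $P$ satisfying Assumption~\ref{as:design}.
\item[(b)] If $P$ is a spline law, then every estimator satisfies $\mathcal{R}(\fh)\gtrsim\varepsilon_{N,m}^2$. For $m\le N^{(2\alpha-2+2t)/k}$, the same lower bound holds for $\sup_{f\in\FF}\EE_f\|\fh-f\|_2^2$.
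\end{enumerate}
\end{theorem}

Each term in \eqref{eq:rate} dominates on a nonempty range. For $m\le N^{2t/(2\alpha-2+k)}$, the relevant features of a single $F_i$ are below its sampling noise. The third term dominates, and doubling the cells is worth as much as quadrupling the donors. From there up to $m=N^{(2\alpha-2+2t)/k}$, only the total $Nm$ matters. Beyond that point, more cells do not improve the rate.

\subsection{Identifiability and Posterior Contraction}

The first term in \eqref{eq:rate} measures how far $N$ exact pairs are from identifying the map. Let
\[
D_N^2(f,g)=\frac1N\sum_{i=1}^NSW_2^2(f\sharp F_i,g\sharp F_i).
\]

\begin{theorem}[Resolution of $N$ donors]
\label{thm:stability}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:design}, with probability at least $1-Ce^{-cN}$,
\[
\|f-g\|_2\lesssim N^{-\alpha/k}+D_N(f,g)^{2\alpha/(2\alpha+2t+d)}\qquad\text{for all }f\in\FF,\ g\in\HH .
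\]
\item[(b)] Under a spline law, with probability at least $1-e^{-N}$, there are $f^+,f^-\in\FF$, depending on the $F_i$, such that
\[
f^+\sharp F_i=f^-\sharp F_i\quad(i=1,\ldots,N),\qquad\|f^+-f^-\|_2\gtrsim N^{-\alpha/k}.
\]
\end{enumerate}
\end{theorem}

Part (a) is global, and it puts no dimension condition on the competitor $g$. We can therefore use a prior $\Pi$ on the whole ball $\HH$. The generalized posterior \citep{bissiri2016} of \citet{nguyen2025}, with learning rate $w$, is
\begin{equation}
\label{eq:posterior}
\Pi(\mathrm{d}g\mid\SSS)\propto\exp\Big\{-w\sum_{i=1}^NSW_2^2(g\sharp\Fh_i,\Gh_i)\Big\}\,\Pi(\mathrm{d}g).
\end{equation}

\begin{assumption}[Prior mass]
\label{as:prior}
For some $a>0$, $\Pi\{g:\|g-f\|_2\le\eta\}\ge\exp(-C\eta^{-a})$ for all $f\in\HH$ and $0<\eta\le1$.
\end{assumption}

For example, one may mix the uniform distributions on minimal $2^{-j}$-nets of $\HH$ with weights $2^{-j}$, $j\ge1$. The entropy bound for H\"older balls then gives $a=d/\alpha$.

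\begin{theorem}[Posterior contraction]
\label{thm:posterior}
Let Assumptions~\ref{as:design} and~\ref{as:prior} hold, and put $\gamma=\max(a+2,d+4)(\alpha+t+d/2+1)$. If $w\ge N^\gamma$ and $N^\gamma\le m\le\infty$, then for a sufficiently large constant $C$,
\[
\EE\,\sup_{f\in\FF}\EE_f\Big[\Pi\big(\|g-f\|_2>CN^{-\alpha/k}\mid\SSS\big)\;\Big|\;F_1,\ldots,F_N\Big]\longrightarrow0\qquad(N\to\infty).
\]
\end{theorem}

Neither $\Pi$ nor $\gamma$ involves $r$, so the posterior adapts to the dimension of the fibers. By Theorem~\ref{thm:stability}(b), no procedure contracts faster in this sense under a spline law.

\subsection{An Optimal Estimator}
\label{subsec:estimator}

The idea behind the upper bounds is to treat one response bin at a time. The preimage of a bin of side $1/K$ is a tube around a fiber, and it meets only $O(K^k)$ of the $K^d$ cubes of side $1/K$. The mass that $G_i$ gives to the bin is a linear measurement of this tube, with sensing function the density of $F_i$. About $K^k$ donors suffice for this sparse linear problem, and the same donors serve all bins at once. Equating $K^k$ with $N$ gives the error $K^{-\alpha}=N^{-\alpha/k}$.

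Below, $K,L,H,\Lambda$ and $\kappa$ always denote powers of two that are at least one. Let $\psi$ be the tensor-product hat function on $\RR^q$, convolved with an even, smooth, compactly supported probability density. Then
\begin{equation}
\label{eq:psi}
\psi\ge0,\qquad\sum_{b\in\ZZ^q}\psi(y-b)=1,\qquad\sum_{b\in\ZZ^q}b\,\psi(y-b)=y .
\end{equation}
The smooth bins are $\psi_b(y)=\psi(Ky-b)$. For a map $g$ we write $g_b=\psi_b\circ g$.

A union $E$ of dyadic cubes of side $1/K$ is \emph{thin} if, for every $\kappa\le K$, it is covered by at most $C_{\rm th}\kappa^k$ dyadic cubes of side $1/\kappa$. Let $V(E,L)$ be the span of the wavelets of frequency at most $L$ whose supports meet $E$, and put
\[
\VV=\bigcup_{E\text{ thin}}\{v\in V(E,\Lambda K):\|v\|_{-t}\le1\}.
\]
The large constants $C_{\rm th}$ and $\Lambda$, and a small constant $c_\Lambda$, are fixed in the proofs. Take the largest $K$ with
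\begin{equation}
\label{eq:K}
K^k\le c_\Lambda N,\qquad K^{2\alpha-2+2t+k}\le Nm,\qquad K^{2\alpha-2+4t+k}\le Nm^2 .
\end{equation}
Let $H$ be the smallest power of two with $H\ge K^{(\alpha-1)/(t-d/2)}$, and put $L=HK$. Split each predictor sample into two nearly equal halves, with empirical distributions $\Fh_i'$ and $\Fh_i''$. When $m=\infty$, both equal $F_i$. The estimator $\fh$ minimizes over $g\in\FF$ the criterion
\begin{equation}
\label{eq:criterion}
\LL(g)^2=\sum_b\Big(\sup_{v\in\VV}\frac1N\sum_{i=1}^N\Fh_i'(v)\big\{\Gh_i(\psi_b)-\Fh_i''(P_Lg_b)\big\}\Big)^2 .
\end{equation}
The set $\FF$ is compact and $\LL$ is continuous in the uniform norm, so a measurable minimizer exists. If no $K$ satisfies \eqref{eq:K}, we let $\fh$ be any fixed element of $\FF$.

Using one half-sample as an instrument for the other is a known way to remove measurement-error bias \citep{angrist1995,schur2026}. Counting supports as trees, which avoids a logarithmic loss, comes from model-based compressed sensing \citep{baraniuk2010}. Our treatment of high frequencies follows work on recovery from random linear information \citep{hinrichs2021,krieg2021}. The step specific to DDR is Lemma~\ref{lem:bins}, which recovers the nonlinear map from weak-norm information on its bins without a loss in the rate.

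\section{Example: Comparison with Pseudo-Bulk Data}
\label{sec:bulk}

A pseudo-bulk analysis keeps only the mean of each response distribution. One might hope to recover the benefit of DDR by also keeping covariances or a fixed number of higher moments. The next result rules this out, even when the predictors are known in full.

\begin{proposition}[Finite summaries]
\label{prop:bulk}
Let $T$ be a $W_2$-continuous map from distributions on $\RR^q$ with finite second moment to $\RR^J$. For any distributions $F_1,\ldots,F_N$ on $\XX$, there are $f^+,f^-\in\FF$ with
\[
T(f^+\sharp F_i)=T(f^-\sharp F_i)\quad(i=1,\ldots,N),\qquad\|f^+-f^-\|_2\gtrsim(NJ)^{-\alpha/d}.
\]
\end{proposition}

Consider three ligands, two receptors and a map of full rank, so that $d=3$ and $r=2$. With exact distributions and Assumption~\ref{as:design}, DDR reaches worst-case error $\varepsilon$ with $O(\varepsilon^{-1/\alpha})$ donors. Any method based on the $F_i$ and a fixed number of continuous summaries of the $G_i$ needs at least a constant times $\varepsilon^{-3/\alpha}$ donors.

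\section{Conclusion}
\label{sec:conclusion}

Under Assumptions~\ref{as:smooth}--\ref{as:design}, the number of donors needed for nonparametric DDR is governed by the dimension of the fibers of the map. Theorem~\ref{thm:minimax} gives the full trade-off between donors and cells, with matching lower bounds under spline laws.

The results have several limits. The model has sampling noise in both distributions, but no additional noise between $f\sharp F_i$ and $G_i$. The condition $t\ge\alpha+3d$ has not been optimized. The maps in Theorem~\ref{thm:stability}(b) depend on the donors. Hence, for $m>N^{(2\alpha-2+2t)/k}$, optimality is proved for the conditional risk \eqref{eq:risk} and not for a map fixed before the donors are drawn. The posterior \eqref{eq:posterior} is shown to be optimal only for large $m$ and $w$. Finally, we make no claim about the cost of minimizing \eqref{eq:criterion}, which also requires the parameters of the model. Noisy responses and efficient adaptive procedures are natural next problems.

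\newpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

\section{Proofs of the Upper Bounds}

For $z,z'\in\RR^N$, put $\langle z,z'\rangle_N=N^{-1}\sum_iz_iz_i'$. Dropping the index $i$ denotes a vector, as in $F(h)=(F_i(h))_{i\le N}$. For a function $h$, put $\|h\|_N^2=N^{-1}\sum_iF_i(h)^2$. Given $K$ and two maps $f,g$, we write
\[
h_b=f_b-g_b,\qquad S^2=\sum_b\|h_b\|_{-t}^2,\qquad U^2=\sum_b\|h_b\|_2^2,\qquad\tau=K^{1-\alpha-t}.
\]
Maps in $\HH$ are uniformly Lipschitz. So the image of a cube of side $1/K$ meets the support of $O(1)$ bins, and only $O(K^d)$ of the functions $f_b$ and $g_b$ are nonzero.

\subsection{Two Lemmas}

\begin{lemma}[From bins to maps]
\label{lem:bins}
For all $f,g\in\HH$ and all $K$,
\[
U\lesssim K^t(S+\tau),\qquad\|f-g\|_2\lesssim K^{t-1}(S+\tau).
\]
\end{lemma}

\begin{proof}
We first note that
\[
\sum_b|\psi(y-b)-\psi(y'-b)|^2\asymp|y-y'|^2\wedge1 .
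\]
The upper bound follows from smoothness and compact support, and it also holds with $\nabla\psi$ in place of $\psi$. If $|y-y'|$ exceeds the diameter of the support of $\psi$, the two sequences have disjoint supports, and the lower bound follows from $\sum_b\psi(y-b)=1$. Otherwise, apply Cauchy--Schwarz to the identity $y-y'=\sum_b(b-y)\{\psi(y-b)-\psi(y'-b)\}$, which follows from \eqref{eq:psi}. With $u=f-g$, we obtain
\begin{equation}
\label{eq:U}
U^2\asymp\int(K|u|\wedge1)^2,\qquad\sum_b\|\nabla h_b\|_2^2\lesssim K^2\big(U^2+\|Du\|_2^2\big).
\end{equation}

Next we show that $\|Du\|_2^2\lesssim U^2+K^{2-2\alpha}$. Let $Q$ be a dyadic cube of side $1/K$. If $|u|\ge1/K$ throughout $Q$, then $|Du|^2\lesssim1=(K|u|\wedge1)^2$ on $Q$. Otherwise $K|u|\lesssim1$ on $Q$, so that $K|u|\lesssim K|u|\wedge1$ there. A Taylor polynomial of degree less than $\alpha$ approximates $u$ on $Q$ within $O(K^{-\alpha})$, and its derivative approximates $Du$ within $O(K^{1-\alpha})$. Equivalence of norms on polynomials, rescaled to $Q$, gives
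\[
\int_Q|Du|^2\lesssim K^2\int_Q|u|^2+K^{2-2\alpha}\Leb(Q).
\]
Summing over $Q$ proves the claim. Now \eqref{eq:wavelet} and \eqref{eq:U} give, for any dyadic $\Lambda_0$,
\[
U\le(\Lambda_0K)^tS+C\Lambda_0^{-1}(U+K^{1-\alpha}).
\]
Choosing $\Lambda_0\ge2C$ proves the first inequality.

For the second inequality we must also control the region where $|u|$ is much larger than $1/K$. Fix $\kappa\le K$. Let $Q$ be a dyadic cube of side $1/\kappa$ that contains a point where $|u|>C_1/\kappa$. If $C_1$ is large, no bin is nonzero on both $f(Q)$ and $g(Q)$. Let $I_Q$ be the set of $b$ for which $f_b$ is not identically zero on $Q$. Then $|I_Q|\lesssim(K/\kappa)^d$ and $\sum_{b\in I_Q}h_b=1$ on $Q$. Let $\theta_Q\ge0$ be a fixed smooth bump, rescaled to have support inside $Q$ and $L^2$ norm one. By Cauchy--Schwarz,
\[
\kappa^{-d}\asymp\Big(\int\theta_Q\Big)^2\lesssim(K/\kappa)^d\sum_b\langle h_b,\theta_Q\rangle^2 .
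\]
The $\theta_Q$ have disjoint supports, so $\|\sum_Qc_Q\theta_Q\|_{H^t}^2\lesssim\kappa^{2t}\sum_Qc_Q^2$, first for integer orders and then by interpolation. By duality, $\sum_Q\langle h,\theta_Q\rangle^2\lesssim\kappa^{2t}\|h\|_{-t}^2$. Summing over $Q$ yields
\[
\Leb\{|u|>C_1/\kappa\}\lesssim K^d\kappa^{2t-d}S^2 .
\]
Since $u$ is bounded and $2t>d+2$, a dyadic decomposition of its values gives
\[
\|u\|_2^2\lesssim K^{-2}U^2+\sum_{\kappa\le K}\kappa^{-2}K^d\kappa^{2t-d}S^2\lesssim K^{2t-2}(S+\tau)^2.\qedhere
\]
\end{proof}

We record three facts about thin sets. First, suppose that $g\in\HH$ satisfies
\begin{equation}
\label{eq:frostman}
\Leb\{g^{-1}(B(y,\rho))\}\le R'\rho^r\qquad\text{for all $y$ and all }\rho\ge1/K.
\end{equation}
A cube of side $1/\kappa\ge1/K$ that meets $\{g_b\ne0\}$ lies in $g^{-1}(B(b/K,C/\kappa))$. There are therefore $O(\kappa^{d-r})$ such dyadic cubes. The constant $R'\ge R$ is specified in Section~\ref{subsec:stab} and depends only on the model. We choose $C_{\rm th}$ so that $h_b$ is supported in a thin set whenever both $f$ and $g$ satisfy \eqref{eq:frostman}, and likewise $f_b$ and $g_b$.

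Second, there are at most $\exp(CK^k)$ thin sets. To see this, build a thin set level by level, choosing a subset of the children of the at most $C_{\rm th}\kappa^k$ cubes retained at level $\kappa$. This step has at most $\exp(C\kappa^k)$ outcomes, and $\sum_{\kappa\le K}\kappa^k\le2K^k$. Third, counting wavelets level by level gives
\begin{equation}
\label{eq:dim}
\dim V(E,L)\lesssim K^k(L/K)^d\qquad(L\ge K).
\end{equation}

\begin{lemma}[Donors as measurements]
\label{lem:rip}
Let Assumption~\ref{as:design} hold. For every $\Lambda$ there is $c_\Lambda>0$ such that, with probability at least $1-Ce^{-cN}$, the following hold for all $K$ with $K^k\le c_\Lambda N$, all thin $E$ and all $L\ge K$:
\begin{enumerate}
\item[(i)] $\|v\|_N\asymp\|v\|_{-t}$ for $v\in V(E,\Lambda K)$;
\item[(ii)] $\|v\|_N\lesssim(L/K)^{d/2}\|v\|_{-t}$ for $v\in V(E,L)$;
\item[(iii)] $\|h-P_Lh\|_N\lesssim(L/K)^{d/2-t}K^{-t}\|h\|_2$ for $h$ supported in $E$.
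\end{enumerate}
The constants in (i)--(iii) do not depend on $\Lambda$.
\end{lemma}

\begin{proof}
Let $V$ be a fixed finite-dimensional space. In a $\|\cdot\|_{-t}$-orthonormal basis of $V$, the functionals $F_i$ are i.i.d.\ sub-Gaussian vectors. The standard bound for their empirical second moments \citep[Theorem 5.39 and Remark 5.40]{vershynin2012} states that, with probability at least $1-2e^{-x}$,
\begin{equation}
\label{eq:cov}
\sup_{v\in V,\ \|v\|_{-t}\le1}\big|\|v\|_N^2-\EE F_1(v)^2\big|\lesssim\sqrt{\frac{\dim V+x}{N}}+\frac{\dim V+x}{N}.
\end{equation}
Also $\EE F_1(v)^2\asymp\|v\|_{-t}^2$. For (i), take $x=c'N$ with $c'$ small. Choose $c_\Lambda$ so that $\dim V(E,\Lambda K)\le c'N$ and there are at most $e^{c'N/2}$ thin sets. For (ii), take $x=N(L/K)^d$ and use \eqref{eq:dim}. A union bound over $E$, $L$ and $K$ proves both statements.

For (iii), decompose $h-P_Lh$ into the blocks $(P_{2L'}-P_{L'})h\in V(E,2L')$, with $L'=L,2L,\ldots$. The series converges in $L^2$, on which each $F_i$ is continuous. Each block has $\|\cdot\|_{-t}$ norm at most $(L')^{-t}\|h\|_2$. Apply (ii) and sum.
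\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}(a)}
\label{subsec:stab}

Work on the event of Lemma~\ref{lem:rip}. Fix $f\in\FF$ and $g\in\HH$, and write $D_N=D_N(f,g)$. Take the largest $K$ with $K^k\le c_\Lambda N$ and $D_N\le K^{-\alpha-t-d/2}$. If there is none, the claim is trivial because $\HH$ is bounded. It suffices to show that $\|f-g\|_2\lesssim K^{-\alpha}$.

Some $i$ has $SW_2(f\sharp F_i,g\sharp F_i)\le D_N$. Apply \eqref{eq:swtest} for this $i$, with a function $0\le\phi\le1$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. The density bounds give, for $\rho\ge1/K$,
\[
\Leb\{g^{-1}(B(y,\rho))\}\le A^2R(2\rho)^r+AC_\phi KD_N\le R'\rho^r,\qquad R'=2^rA^2R+AC_\phi .
\]
Hence every $h_b$ is supported in a thin set. By Lemma~\ref{lem:rip}(i) and (iii),
\[
\|h_b\|_{-t}\le\|P_{\Lambda K}h_b\|_{-t}+(\Lambda K)^{-t}\|h_b\|_2\lesssim\|h_b\|_N+\Lambda^{d/2-t}K^{-t}\|h_b\|_2 .
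\]
Since $F_i(h_b)=(f\sharp F_i-g\sharp F_i)(\psi_b)$, inequality \eqref{eq:swtest} gives $\|h_b\|_N\lesssim KD_N$. Take the $\ell_2$ norm over the $O(K^d)$ relevant $b$ and use Lemma~\ref{lem:bins}:
\[
S\lesssim K^{1+d/2}D_N+\Lambda^{d/2-t}(S+\tau).
\]
The constant does not depend on $\Lambda$, and $K^{1+d/2}D_N\le\tau$. For a large fixed $\Lambda$ we get $S\lesssim\tau$. Lemma~\ref{lem:bins} then gives $\|f-g\|_2\lesssim K^{-\alpha}$.\qed

\subsection{Proof of Theorem~\ref{thm:posterior}}

We may write $\Gh_i=f\sharp\Fh_i'''$, where $\Fh_i'''$ is the empirical distribution of an unobserved independent sample of size $m$ from $F_i$. Put
\[
\widehat D(g)^2=\frac1N\sum_iSW_2^2(g\sharp\Fh_i,\Gh_i),\qquad
\sigma^2=\frac1N\sum_i\big\{W_2^2(\Fh_i,F_i)+W_2^2(\Fh_i''',F_i)\big\}.
\]
By the triangle inequality and the Lipschitz bound, $|\widehat D(g)-D_N(f,g)|\lesssim\sigma$ for all $g\in\HH$. Matching mass within cubes of side $\rho$ shows that the conditional mean of $\sigma^2$ is $O(\rho^2+(m\rho^d)^{-1/2})$. For the best $\rho$ this is $O(m^{-2/(d+4)})$.

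Let $\eta=N^{-(\alpha+t+d/2)}$. Since $m\ge(N/\eta)^{d+4}$, we have $\sigma\le\eta$ with conditional probability $1-O(N^{-2})$. Suppose this holds. As $D_N(f,g)\le\sqrt A\,\|f-g\|_2$, there is a constant $C_2$ such that $\widehat D(g)\le C_2\eta$ whenever $\|g-f\|_2\le\eta$. Assumption~\ref{as:prior} gives
\[
\Pi\big(\widehat D(g)>2C_2\eta\mid\SSS\big)\le\exp\big(-3C_2^2wN\eta^2+C\eta^{-a}\big).
\]
This tends to zero uniformly in $f$, because $w\ge\eta^{-2-a}$. If $\widehat D(g)\le2C_2\eta$, then $D_N(f,g)\lesssim\eta$. On the event of Theorem~\ref{thm:stability}(a), this implies $\|f-g\|_2\lesssim N^{-\alpha/k}+N^{-\alpha}\lesssim N^{-\alpha/k}$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}(a)}

Let $K,H,L$ be as in Section~\ref{subsec:estimator}. Then $K^{-\alpha}\asymp\varepsilon_{N,m}$ and $K\lesssim N\lesssim K^C$. Since the loss is bounded, we may assume that $K$ exceeds any given constant. From \eqref{eq:K} and $t-d/2>\max(\alpha-1,d)$ we get
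\begin{equation}
\label{eq:choices}
\Big(1+\frac{K^t}{\sqrt m}\Big)\sqrt{\frac{K^k}{Nm}}\le2\tau,\qquad H^{d/2-t}K^{-t}\le\tau,\qquad\Lambda\le H\le K,\qquad H^dK^{1-\alpha}=o(1),
\end{equation}
where $o(1)$ refers to $K\to\infty$. Constants in Steps 1--3 may depend on $\Lambda$.

\medskip\noindent\emph{Step 1: an event for the donors.}
Apply \eqref{eq:cov} to a single donor, with $V$ the range of $P_{L'}$ and $x=(L')^d$. With probability at least $1-CNe^{-K}$,
\[
|F_i(P_{L'}h)|\lesssim(L')^{d/2}\|P_{L'}h\|_{-t}\qquad\text{for all $i$, all $h$ and all dyadic }L'\ge K .
\]
Summing over dyadic blocks gives $|F_i(h-P_Lh)|\lesssim L^{d/2-t}\|h\|_2\le K^{d/2}\tau\|h\|_2$. For $z\in\RR^N$, define the norm
\[
|z|_*=\max\big\{\langle z,z\rangle_N^{1/2},\ K^{-d}\max_i|z_i|\big\}.
\]
Intersect the event above with that of Lemma~\ref{lem:rip}. Since $L\le K^2$, on this intersection
\begin{equation}
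\label{eq:star}
|F(v)|_*\lesssim1,\qquad|F(u)|_*\lesssim H^{d/2}\|u\|_{-t},\qquad|F(h-P_Lh)|_*\lesssim\tau\|h\|_2
\end{equation}
for all $v\in\VV$, all thin $E$, all $u\in V(E,L)$ and all $h$ supported in $E$. The event does not depend on $f$. We now condition on donors in this event and fix $f\in\FF$.

\medskip\noindent\emph{Step 2: sampling errors.}
Let $Z_i'=\Fh_i'-F_i$, $Z_i''=\Fh_i''-F_i$ and $Z_i'''=\Fh_i'''-F_i$, where $\Gh_i=f\sharp\Fh_i'''$ as before. These are independent. They vanish if $m=\infty$, so in this step $m$ is finite.

Let $Z$ be one of $Z',Z'',Z'''$. Let $z\in\RR^N$ be independent of $Z$, let $u$ be a fixed bounded function, and let $x\lesssim K^{k+d}$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
\begin{align}
|\langle z,Z(u)\rangle_N|&\lesssim\langle z,z\rangle_N^{1/2}\|u\|_2\sqrt{\frac{x}{Nm}}+\max_i|z_i|\,\|u\|_\infty\frac{x}{Nm}\notag\\
&\lesssim|z|_*\big(\|u\|_2+K^{-d}\|u\|_\infty\big)\sqrt{\frac{x}{Nm}}.\label{eq:bern}
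\end{align}
The second line uses $K^{2d}\sqrt{x/(Nm)}\lesssim K^{5d/2-t}\le1$. If $u=P_Lu$, then $K^{-d}\|u\|_\infty\lesssim\|u\|_2$ by \eqref{eq:wavelet}.

We next show that, with probability at least $1-CNe^{-K}$,
\begin{equation}
\label{eq:instr}
\sup_{v\in\VV}|\Fh'(v)|_*\lesssim1+K^t/\sqrt m .
\end{equation}
Fix $v=P_{\Lambda K}v$ with $\|v\|_2=1$, so that $\|v\|_\infty\lesssim K^{d/2}$. Let $x$ be a large multiple of $K^k$, and put $T_i=mZ_i'(v)^2$. Then $\EE T_i\lesssim1$. Each bound in the rest of this paragraph fails with probability at most $CNe^{-x}$. Hoeffding's inequality gives $\max_iT_i\lesssim K^dx\lesssim K^{2d}$. To bound the average of the $T_i$, consider two cases.
\begin{itemize}
\item If $m\le K^{d+k}$, use $0\le T_i\lesssim mK^d$. Bernstein's inequality bounds the average by a multiple of $1+mK^dx/N$. By \eqref{eq:K}, $mK^dx/N\lesssim m^3K^{d-4t}\le1$.
\item If $m>K^{d+k}$, Bernstein's inequality gives $\mathbb{P}(T_i>Cy)\le2e^{-y}$ for $0\le y\le x$. So the variables $T_i\wedge Cx$ have bounded sub-exponential norm, and their average is $O(1+x/N)=O(1)$. With the stated probability, all of them equal $T_i$.
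\end{itemize}
Thus $|Z'(v)|_*\lesssim m^{-1/2}$. The left side is a seminorm in $v$. Take a union bound over $1/2$-nets of the $L^2$ unit spheres of all the spaces $V(E,\Lambda K)$. These nets have $\exp(O(K^k))$ points in total. Since $\|v\|_2\lesssim K^t$ on $\VV$, the result and \eqref{eq:star} give \eqref{eq:instr}.

With probability at least $1-CNe^{-K}$, the following now hold for all $v\in\VV$, all $b$ with $f_b\ne0$, all thin $E$ and all $u\in V(E,L)$:
\begin{align}
|\langle\Fh'(v),Z'''(f_b)-Z''(P_Lf_b)\rangle_N|&\lesssim\tau(\|f_b\|_2+K^{-d}),\label{eq:n1}\\
|\langle Z'(v),F(f_b-P_Lf_b)\rangle_N|&\lesssim\tau\|f_b\|_2,\label{eq:n2}\\
|\langle\Fh'(v),Z''(u)\rangle_N|&\lesssim H^{d/2}\tau\|u\|_2,\label{eq:n3}\\
|\langle Z'(v),F(u)\rangle_N|&\lesssim H^dK^{1-\alpha}\|u\|_{-t}.\label{eq:n4}
\end{align}
Each expression is linear in $v$ and, where $u$ appears, in $u$. So it suffices to bound it on $1/4$-nets of the relevant unit spheres. By \eqref{eq:dim} and the count of thin sets, a union bound in \eqref{eq:bern} requires $x\asymp K^k$ for the first two lines and $x\asymp K^kH^d$ for the last two. For \eqref{eq:n1} and \eqref{eq:n3}, take $z=\Fh'(v)$ and use \eqref{eq:instr} and \eqref{eq:choices}. For \eqref{eq:n2} and \eqref{eq:n4}, take $Z=Z'$ and use \eqref{eq:star} together with $\|v\|_2\sqrt{K^k/(Nm)}\lesssim K^{1-\alpha}$.

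\medskip\noindent\emph{Step 3: the criterion at the truth.}
Write $[z]=\sup_{v\in\VV}\langle\Fh'(v),z\rangle_N$. This is a seminorm on $\RR^N$. The residual at $f$ is
\[
\Gh(\psi_b)-\Fh''(P_Lf_b)=Z'''(f_b)-Z''(P_Lf_b)+F(f_b-P_Lf_b).
\]
Cauchy--Schwarz and \eqref{eq:star} give $|\langle F(v),F(f_b-P_Lf_b)\rangle_N|\lesssim\tau\|f_b\|_2$ for $v\in\VV$. With \eqref{eq:n1} and \eqref{eq:n2}, the seminorm of the residual is $O(\tau(\|f_b\|_2+K^{-d}))$. The residual is zero unless $f_b\ne0$, which happens for $O(K^d)$ indices. Also $\sum_b\|f_b\|_2^2\le1$. Hence $\LL(f)\lesssim\tau$.

Now take $g=\fh$ in the definitions of $h_b$ and $S$. The triangle inequality gives
\begin{equation}
\label{eq:basic}
\Big(\sum_b[\Fh''(P_Lh_b)]^2\Big)^{1/2}\le\LL(\fh)+\LL(f)\le2\LL(f)\le C_\Lambda\tau .
\end{equation}

\medskip\noindent\emph{Step 4: inversion.}
Each $h_b$ is supported in a thin set. Put $v=P_{\Lambda K}h_b$ and $u=P_Lh_b$. Then
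\[
\|v\|_{-t}\,[\Fh''(u)]\ge\langle\Fh'(v),\Fh''(u)\rangle_N=\langle F(v),F(u)\rangle_N+\langle Z'(v),F(u)\rangle_N+\langle\Fh'(v),Z''(u)\rangle_N .
\]
By Lemma~\ref{lem:rip}(i) and (iii), the first term on the right is at least
\[
\|v\|_N^2-\|v\|_N\|u-v\|_N\ge c\|v\|_{-t}^2-C\Lambda^{d/2-t}K^{-t}\|v\|_{-t}\|h_b\|_2,
\]
with $c$ and $C$ independent of $\Lambda$. By \eqref{eq:n3}, \eqref{eq:n4} and \eqref{eq:choices}, the other two terms are bounded in absolute value by $o(1)\|v\|_{-t}(\|h_b\|_{-t}+K^{-t}\|h_b\|_2)$. Since $\|h_b-v\|_{-t}\le(\Lambda K)^{-t}\|h_b\|_2$, we conclude that
\[
\|h_b\|_{-t}\le C[\Fh''(P_Lh_b)]+\big(C\Lambda^{d/2-t}+o(1)\big)K^{-t}\|h_b\|_2+o(1)\|h_b\|_{-t}.
\]
This also holds when $v=0$. Take the $\ell_2$ norm over $b$, and use \eqref{eq:basic} and Lemma~\ref{lem:bins}:
\[
S\le CC_\Lambda\tau+\big(C\Lambda^{d/2-t}+o(1)\big)(S+\tau).
\]
Fix $\Lambda$ large, and then let $K$ be large. We get $S\lesssim\tau$, and Lemma~\ref{lem:bins} gives $\|\fh-f\|_2\lesssim K^{-\alpha}$. The exceptional events contribute $O(e^{-cN}+Ne^{-K})=O(K^{-2\alpha})$ to \eqref{eq:risk}.\qed

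\section{Proofs of the Lower Bounds}

\subsection{Spline Laws and a Family of Maps}
\label{subsec:family}

\begin{lemma}
\label{lem:spline}
Every spline law satisfies Assumption~\ref{as:design}.
\end{lemma}

\begin{proof}
The B-splines at each level form a partition of unity. Hence $|\xi|\le2$ and $1/2\le p\le3/2$. Put $\bar h=\int_\XX h$ and $\Bs_{jl}=2^{jd/2}\Bs(2^j\cdot-l)$. Then
\[
F_1(h)=\bar h+\frac18\sum_{j,l}2^{-jt}\zeta_{jl}\langle\Bs_{jl},(h-\bar h)1_\XX\rangle .
\]
For each $j$, the $\Bs_{jl}$ form a Riesz basis of the level-$j$ space of a multiresolution analysis of regularity $n-2>t$. Let $\Pi_j$ be the orthogonal projection on that space. By \citet[Chapter 2]{meyer1992},
\[
\|u\|_{H^{-t}(\RR^d)}^2\asymp\|\Pi_0u\|_{L^2}^2+\sum_{j\ge0}2^{-2jt}\|(\Pi_{j+1}-\Pi_j)u\|_{L^2}^2 .
\]
The right side is comparable to $\sum_j2^{-2jt}\|\Pi_ju\|_{L^2}^2$, and hence to $\sum_{j,l}2^{-2jt}\langle\Bs_{jl},u\rangle^2$. Therefore $\EE F_1(h)^2\asymp\bar h^2+\|h-\bar h\|_{-t}^2\asymp\|h\|_{-t}^2$. Hoeffding's inequality gives the sub-Gaussian bound.
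\end{proof}

The map $f\mapsto f\sharp F$ is nonlinear. A perturbation with vanishing moments is hidden from a smooth density to first order, but its square is not. We avoid this by placing one and the same perturbation at two sets of positions whose power sums agree. Such sets go back to Prouhet; see \citet{allouche1999}.

Write $x=(y,z)\in[0,1]^r\times[0,1]^k$ and $f_0(y,z)=(y,0)\in\RR^q$. For $0\le\nu<2^n$, let $\sigma_\nu$ be $+1$ if the binary digit sum of $\nu$ is even and $-1$ otherwise. On the slab $\XX_0=\{(y,z)\in\XX:z_1\le2^{-n}\}$, define
\[
\Delta\phi(y,z)=\sum_{\nu}\sigma_\nu\,\phi(y,z+\nu2^{-n}e_1).
\]
This operator is a product of $n$ first differences in $z_1$. So it annihilates polynomials of degree less than $n$ in $z_1$. Fix a nonzero smooth function $0\le\beta\le1$ with compact support in $(0,2^{-n})\times(0,1)^{k-1}$, and put
\[
\beta^\pm(z)=\sum_{\nu:\,\sigma_\nu=\pm1}\beta(z-\nu2^{-n}e_1).
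\]
Let $\ell=\lfloor\alpha\rfloor+1$, and fix $\alpha'\in(\alpha,\ell)$.

A \emph{box} is a dyadic cube $Q\subset\XX$ of side $1/K$ whose lower corner $x_Q=(y_Q,z_Q)$ lies in $(n/K)\ZZ^d$. The number of boxes is of order $K^d$. Give each box a sign $\omega_Q$ and an amplitude $a_Q$, which is a function supported in $[1/4,3/4]^r$ with $\|a_Q\|_{C^{\alpha'}}\le C_*$. Put $\delta=c_0K^{1-\alpha}$, and define
\[
u\big(x_Q+(y,z)/K\big)=\frac{\delta}{K}\,a_Q(y)\beta^{\omega_Q}(z),
\]
with $u=0$ outside the boxes. Finally let
\[
\Psi(y,z)=(y+u(y,z)e_1,\,z),\qquad f=f_0\circ\Psi^{-1}.
\]

Take $c_0$ small in terms of $C_*$. In the rescaled coordinates of a box, $\Psi$ differs from the identity by a compactly supported function of $C^{\alpha'}$ norm $O(\delta)$. So $\Psi$ maps each box onto itself, and the same bound holds for $\Psi^{-1}$. Undoing the scaling gives $\|f-f_0\|_{C^\alpha}\lesssim\delta K^{\alpha-1}=c_0$. We identify responses with their first $r$ coordinates. By a change of variables, a density $p$ is pushed forward to
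\begin{equation}
\label{eq:density}
\int p(y+ue_1,z)(1+\partial_{y_1}u)\dd z=\int p(y,z)\dd z+\partial_{y_1}\!\int\!\!\int_0^{u(y,z)}p(y+\theta e_1,z)\dd\theta\dd z .
\end{equation}
We may assume $|\partial_{y_1}u|\le1/2$. Then \eqref{eq:density} is at most $3/2$ when $p=1$, and so $f\in\FF$ for $R\ge R_0$.

Consider the effect of changing $\omega_Q$ from $-$ to $+$. Since $\beta^+$ and $\beta^-$ have disjoint supports and $\Psi$ preserves $z$, the two maps satisfy
\begin{equation}
\label{eq:sep}
\int_Q|f^+-f^-|^2\gtrsim\delta^2K^{-2-d}\int a_Q^2 .
\end{equation}
By \eqref{eq:density}, the response density at $y_Q+y/K$, for $y\in[0,1]^r$, changes by exactly
\begin{equation}
\label{eq:flip}
\delta K^{-k-s}\,\partial_{y_1}\!\int\!\!\int_0^{a_Q(y)\beta(z)}W_Q(y+\delta\theta e_1,z)\dd\theta\dd z,\qquad W_Q=K^s\Delta\big[p(x_Q+\cdot/K)\big].
\end{equation}
It does not change elsewhere, and the changes due to different boxes add.

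In \eqref{eq:spline}, the terms with $2^j\le K$ are polynomials on $Q$ of degree less than $n$ in $z_1$. They are removed by $\Delta$. After relabeling the remaining coefficients,
\begin{equation}
\label{eq:W}
W_Q=\frac18\sum_{j\ge1}2^{-js}\sum_l\zeta_{Qjl}\,\Delta\big[\Bs(2^j\cdot-l)\big].
\end{equation}
Level $j$ has $O(2^{jd})$ terms, of which $O(1)$ have a given point in their support. A spline of \eqref{eq:spline} with $2^j>K$ meets at most one box. Hence the fields $W_Q$ are i.i.d.\ over boxes and donors, and their law does not depend on $K$.

\subsection{Proof of Theorem~\ref{thm:stability}(b)}

Boxes with the same $y_Q$ form a \emph{column}, which contains $M\asymp K^k$ boxes. Take the smallest $K$ with $M\ge C_3N$, where $C_3\ge2$ is a large constant. Then $K\asymp N^{1/k}$. Let $f^+$ have all signs $+$ and let $f^-$ have all signs $-$, with the same amplitudes. We will choose the amplitudes so that the changes \eqref{eq:flip} cancel within each column, for every donor. Fix a column, and write $W_{i\mu}$ for the field of donor $i$ in box $\mu=1,\ldots,M$.

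\medskip\noindent\emph{Step 1: two random matrix bounds.}
With probability at least $1-Ce^{-M}$,
\begin{equation}
\label{eq:upperW}
\Big|\Big(\frac1M\sum_\mu b_\mu\,\partial^\nu W_{i\mu}(x_\mu)\Big)_{i\le N}\Big|_2\lesssim|b|_\infty
\end{equation}
for all $b\in\RR^M$, all points $x_\mu\in\XX_0$ and all multi-indices $|\nu|\le\ell+2$. To see this, use \eqref{eq:W} to write the vector as $M^{-1}\sum_j2^{-j(s-|\nu|)}\mathsf{Z}_jc_j$. Here $\mathsf{Z}_j$ is the $N\times O(M2^{jd})$ matrix of level-$j$ coefficients, and $|c_j|_2\lesssim\sqrt M\,|b|_\infty$. The entries of $\mathsf{Z}_j$ are independent, centered and bounded. By the result quoted for \eqref{eq:cov}, its operator norm is $O(\sqrt{M2^{jd}})$, except with probability $2\exp(-M2^{jd})$. The sum over $j$ converges because $s-d/2=t-d>\ell+2$.

Let $y^\circ$ be the center of $[0,1]^r$. Define the $N\times M$ matrix
\[
\As_{i\mu}=\frac1M\int\beta(z)W_{i\mu}(y^\circ,z)\dd z .
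\]
The variables $M\As_{i\mu}$ are i.i.d., centered and bounded, with a fixed law. This law is nondegenerate. Indeed, the coefficient of $\zeta_{Qjl}$ is a positive multiple of $\int(\beta^+-\beta^-)(z)\,\Bs(2^j(y^\circ,z)-l)\dd z$, which is nonzero for large $j$ and suitable $l$.

For a unit vector $\lambda\in\RR^N$, the variables $M|(\As^\top\lambda)_\mu|$ are i.i.d., with bounded sub-Gaussian norm and a fixed positive second moment. By H\"older's inequality their mean is bounded below. Their average is $|\As^\top\lambda|_1$, so it exceeds a positive constant except with probability $e^{-cM}$. By \eqref{eq:upperW} and duality, $\lambda\mapsto|\As^\top\lambda|_1$ has a bounded Lipschitz constant. A union bound over a net of size $C^N$ shows that $|\As^\top\lambda|_1\ge c_1|\lambda|_2$ for all $\lambda$, for some constant $c_1>0$. Comparing support functions gives an inclusion of the type introduced by \citet{kashin1977}:
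\begin{equation}
\label{eq:kashin}
\As\big([-1,1]^M\big)\supset\{h\in\RR^N:|h|_2\le c_1\}.
\end{equation}
There are $O(M^r)$ columns. If $C_3$ is large, \eqref{eq:upperW} and \eqref{eq:kashin} hold in all of them with probability at least $1-e^{-N}$. We work on this event.

\medskip\noindent\emph{Step 2: the equation for the amplitudes.}
Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(-1,1)^r$, and a small constant $\rho\le1/4$. We look for amplitudes of the form
\[
a_\mu(y^\circ+\rho\eta)=\chi(\eta)v_\mu(\eta),\qquad\eta\in[-1,1]^r,
\]
extended by zero. For donor $i$, the sum over the column of the double integrals in \eqref{eq:flip} is the $i$th coordinate of $M\chi(\eta)\{\As v(\eta)+\Theta(\eta,v(\eta))\}$, where
\begin{align*}
\Theta_i(\eta,v)&=\frac1M\sum_\mu v_\mu\int\!\!\int_0^1\beta(z)\big\{W_{i\mu}(y^\circ+\pi_\mu,z)-W_{i\mu}(y^\circ,z)\big\}\dd\theta\dd z,\\
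\pi_\mu&=\rho\eta+\delta\theta\chi(\eta)v_\mu\beta(z)e_1 .
\end{align*}
It therefore suffices to solve
\begin{equation}
\label{eq:solve}
\As v(\eta)+\Theta(\eta,v(\eta))=0\qquad\text{for all }\eta\in[-1,1]^r .
\end{equation}

On $\{|v|_\infty\le2\}$, the vector $\pi_\mu$ and its derivatives in $(\eta,v_\mu)$ are $O(\rho+\delta)$. Write the difference in braces as $\int_0^1\pi_\mu\cdot\nabla_yW_{i\mu}(y^\circ+\theta'\pi_\mu,z)\dd\theta'$. Consider a derivative of $\Theta$ of order between $0$ and $\ell+1$, in directions of norm one in $\RR^r\times\ell_\infty^M$. It is a sum of boundedly many averages of vectors as in \eqref{eq:upperW}, with $|b|_\infty\lesssim\rho+\delta$. Hence all these derivatives have Euclidean norm $O(\rho+\delta)$, uniformly in $M$ and $N$.

Let $\mathcal{E}=C^{\alpha'}([-1,1]^r;\ell_\infty^M)$ and $\mathcal{E}'=C^{\alpha'}([-1,1]^r;\ell_2^N)$, and put $\mathcal{N}(v)=\Theta(\cdot,v(\cdot))$. We have
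\[
\mathcal{N}(v)-\mathcal{N}(v')=\int_0^1D_v\Theta\big(\cdot,v'+\theta(v-v')\big)(v-v')\dd\theta .
\]
The chain and product rules in H\"older spaces have constants that do not depend on the normed spaces of values. They give, for $v,v'$ in the ball of radius two of $\mathcal{E}$,
\begin{equation}
\label{eq:lip}
\|\mathcal{N}(v)\|_{\mathcal{E}'}\lesssim\rho+\delta,\qquad\|\mathcal{N}(v)-\mathcal{N}(v')\|_{\mathcal{E}'}\lesssim(\rho+\delta)\|v-v'\|_{\mathcal{E}} .
\end{equation}

\medskip\noindent\emph{Step 3: smooth preimages under $\As$.}
We claim that every $h\in\mathcal{E}'$ equals $\As v$ for some $v\in\mathcal{E}$ with $\|v\|_{\mathcal{E}}\lesssim\|h\|_{\mathcal{E}'}$. Since $\alpha'$ is not an integer, a sufficiently regular wavelet basis on $[-1,1]^r$ satisfies
\[
\|h\|_{C^{\alpha'}}\asymp\sup_\lambda\nu_\lambda^{\alpha'+r/2}|\langle h,\varphi_\lambda\rangle|
\]
for scalar $h$ \citep{cohen1993}. Taking a supremum over linear functionals of norm one extends this to functions with values in any finite-dimensional normed space. The constants do not depend on that space. By \eqref{eq:kashin}, each wavelet coefficient $h_\lambda\in\RR^N$ equals $\As v_\lambda$ for some $v_\lambda$ with $|v_\lambda|_\infty\le|h_\lambda|_2/c_1$. The function $v=\sum_\lambda v_\lambda\varphi_\lambda$ proves the claim.

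\medskip\noindent\emph{Step 4: a large solution.}
Let $v^0$ be an extreme point of $\ker\As\cap[-1,1]^M$. At least $M-N\ge M/2$ of its coordinates equal $\pm1$. Otherwise the other coordinates would support a nonzero kernel vector, along which $v^0$ could move in both directions. Regard $v^0$ as a constant function.

We use the iteration of \citet{graves1950}. By Step 3, choose increments of controlled norm with
\[
\As(v^1-v^0)=-\mathcal{N}(v^0),\qquad\As(v^{j+1}-v^j)=-\{\mathcal{N}(v^j)-\mathcal{N}(v^{j-1})\}\quad(j\ge1).
\]
Then $\As v^{j+1}=-\mathcal{N}(v^j)$. If $\rho$ and $c_0$ are small, \eqref{eq:lip} and induction give $\|v^{j+1}-v^j\|_{\mathcal{E}}\le2^{-j-2}$, and the iterates stay in the ball of radius two. The limit $v$ solves \eqref{eq:solve}, and $\|v-v^0\|_{\mathcal{E}}\le1/2$.

Fix such a $\rho$. The amplitudes are then bounded in $C^{\alpha'}$ by a constant $C_*$ that does not depend on $c_0$. So we may take $c_0$ as small as Section~\ref{subsec:family} requires. Carrying out the construction in every column gives $f^\pm\in\FF$ with $f^+\sharp F_i=f^-\sharp F_i$ for all $i$. In at least half of the boxes $|v_\mu|\ge1/2$ everywhere. Hence \eqref{eq:sep} gives $\|f^+-f^-\|_2\gtrsim\delta/K\asymp N^{-\alpha/k}$.\qed

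\subsection{Proof of Theorem~\ref{thm:minimax}(b)}

On the event of Theorem~\ref{thm:stability}(b), the data have the same conditional law under $f^+$ and $f^-$. This event has probability at least $1/2$. Hence $\mathcal{R}(\fh)\gtrsim N^{-2\alpha/k}$ for every $m$. We will show that, for finite $m$, $\sup_f\EE_f\|\fh-f\|_2^2$ is at least a constant times the squares of the other two terms of \eqref{eq:rate}. This proves both claims, because the second term dominates the first when $m\le N^{(2\alpha-2+2t)/k}$.

Give all boxes the same fixed nonzero smooth amplitude, and let the signs vary. Let $f^+$ and $f^-$ now be two maps of this family that differ only in the sign of one box $Q$. We bound the squared Hellinger distance $\mathsf{h}^2=\int(\sqrt{P_+}-\sqrt{P_-})^2$ between the laws of one donor's data.

Write $p=p_0+p_1$. Here $p_1$ collects the terms of \eqref{eq:spline} with $2^j>K$ whose supports meet $Q$, together with their centering constants. Then $\int p_1=0$ and $\|p_1\|_2\lesssim K^{-s-d/2}=K^{-t}$. On $Q$ the function $p_0$ is a polynomial annihilated by $\Delta$. So both maps send $p_0$ to the same density $g_0$. Write their images of $p_1$ as $g_1\pm e$. Both $g_1$ and $e$ integrate to zero, and \eqref{eq:density} gives $\|g_1\|_{L^2}\lesssim K^{-t}$. By \eqref{eq:flip} and \eqref{eq:W}, $|e|\lesssim\delta K^{-k-s}$ on a set of volume $K^{-r}$, and $e=0$ elsewhere. Thus
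\[
\|e\|_{L^2}\lesssim\eta,\qquad\eta:=\delta K^{-t-k/2}.
\]

By symmetry of the coefficients, $p$ has the law of $p_0+\theta p_1$, where $\theta$ is an independent uniform sign. Since $\mathsf{h}^2$ is jointly convex, we may condition on $(p_0,p_1)$. For complex $a,b$, define
\[
\Gamma(a,b)=(p_0+ap_1)^{\otimes m}\otimes(g_0+ag_1+be)^{\otimes m}.
\]
The conditional densities of the data are
\[
P_+=\tfrac12\{\Gamma(1,1)+\Gamma(-1,-1)\},\qquad P_-=\tfrac12\{\Gamma(1,-1)+\Gamma(-1,1)\}.
\]
All factors in these four products are at least $1/4$. Conditioning also on $\theta$ gives $\mathsf{h}^2\lesssim m\eta^2$.

If $m\le K^{2t}$, averaging over $\theta$ improves this bound. Put $R_1=K^t/\sqrt m\ge1$ and $R_2=1/(\eta\sqrt m)\ge1$. Let $\|\cdot\|$ be the $L^2$ norm with weight $1/\Gamma(1,1)$. The norm of a tensor product factors, and $p_1,g_1,e$ integrate to zero. So for $|a|\le1+R_1$ and $|b|\le1+R_2$,
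\[
\|\Gamma(a,b)\|^2\le\big(1+C|a-1|^2K^{-2t}+C|b-1|^2\eta^2\big)^{2m}\lesssim1 .
\]
The function $\Gamma$ is a polynomial in $(a,b)$. Cauchy's estimate gives $\|\partial_a\partial_b\Gamma\|\lesssim1/(R_1R_2)$ on $[-1,1]^2$. Moreover,
\[
P_+-P_-=\frac12\int_{[-1,1]^2}\partial_a\partial_b\Gamma\dd a\dd b,\qquad P_+\ge\frac12\Gamma(1,1).
\]
Therefore $\mathsf{h}^2\le2\|P_+-P_-\|^2\lesssim m^2K^{-2t}\eta^2$.

Combining the two bounds, the squared Hellinger distance for $N$ donors is at most
\[
CNm\eta^2\min(1,mK^{-2t})=Cc_0^2\min\Big\{\frac{Nm}{K^{2\alpha-2+2t+k}},\ \frac{Nm^2}{K^{2\alpha-2+4t+k}}\Big\}.
\]
Take the smallest $K$ for which the minimum is at most one, and take $c_0$ with $Cc_0^2\le1$. Assouad's lemma \citep[Theorem 2.12]{tsybakov2009} then says that, for some sign vector, any given estimator of the signs errs on a fixed positive fraction of the boxes in expectation. Apply it to the rule that picks, on each box, the sign whose map is closer to $\fh$ in $L^2(Q)$. By \eqref{eq:sep},
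\[
\sup_{f\in\FF}\EE_f\|\fh-f\|_2^2\gtrsim\delta^2K^{-2}\asymp K^{-2\alpha}.
\]
For this $K$, the quantity $K^{-\alpha}$ has the order of the larger of the last two terms of \eqref{eq:rate}.\qed

\subsection{Proof of Proposition~\ref{prop:bulk}}

We adapt the Borsuk--Ulam argument for continuous widths of \citet{devore1989}. Put $D=NJ$, and take the smallest $K$ with $M:=K^d\ge2D$. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^d$. For $a\in[-1,1]^M$, indexed by $\mu\in\{0,\ldots,K-1\}^d$, let
\[
f_a(x)=f_0(x)+cK^{-\alpha}\sum_\mu a_\mu\,\phi(Kx-\mu)\,e_1 .
\]
For small $c$ we have $f_a\in\HH$, and the first coordinate of $f_a$ has derivative at least $1/2$ in $x_1$. Its next $r-1$ coordinates are $x_2,\ldots,x_r$. By Fubini's theorem, $f_a\in\FF$.

Let $\Sigma$ be the $D$-skeleton of $[-1,1]^M$, that is, the set of points with at least $M-D$ coordinates equal to $\pm1$. As the $D$-skeleton of a contractible complex, $\Sigma$ is $(D-1)$-connected. The map $a\mapsto-a$ acts freely on it. Such a space admits no odd continuous map to the sphere $\mathbb{S}^{D-1}$ \citep[Proposition 5.3.2]{matousek2003}. Hence the odd continuous map
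\[
a\longmapsto\big(T(f_a\sharp F_i)-T(f_{-a}\sharp F_i)\big)_{i\le N}\in\RR^D
\]
vanishes at some $a\in\Sigma$. For this $a$, the maps $f^\pm=f_{\pm a}$ have the same summaries, and
\[
\|f^+-f^-\|_2^2\gtrsim K^{-2\alpha}\,\frac{M-D}{M}\gtrsim(NJ)^{-2\alpha/d}.
\]
This completes the proof.\qed

\end{document}
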